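# Min–Max Regret Independent Sets under Interval Uncertainty: Hardness on Paths, with a Dichotomy and an FPTAS for Bounded Clique-Width

Claude

*Autonomous unpublished manuscript*

**Abstract:** Klobučar and Manger proved that the min–max regret variant of the maximum weighted independent set problem with interval weights is NP-hard on trees. This paper strengthens their theorem and determines where the hardness ends. First, the problem is shown to be NP-hard already on paths. The same reduction gives strong NP-hardness on unit interval graphs, which answers a question of Kasperski and Zieliński. Next, a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme (FPTAS) are given for trees and, more generally, for graphs of bounded clique-width. Finally, a dichotomy is proved for hereditary classes of bounded clique-width: the problem is NP-hard if the class contains all paths, all spiders with legs of length two, or all windmills of triangles, and it is polynomially solvable otherwise. The dichotomy also holds for several other kinds of hereditary classes, including those of bounded clique number. Unless P = NP, it does not hold for all hereditary classes.

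**Keywords:** independent set; min–max regret; interval uncertainty; path; tree; clique-width; dichotomy; approximation scheme

## 1. Introduction

A set of vertices in a graph is *independent* if no edge joins two of its members. Given non-negative vertex weights, the maximum weighted independent set (MWIS) problem asks for a heaviest such set. Under *interval uncertainty*, only a range is known for each weight, and any choice of weights from these ranges is a *scenario*. The *min–max regret* criterion [1] asks for an independent set whose largest loss against the optimum of a scenario is minimal. We call this the *regret problem*.

The regret problem contains the MWIS problem, so it is of interest mainly on graphs where the latter is easy. Talla Nobibon and Leus [2] studied it on interval graphs and left its complexity open. Kasperski and Zieliński [3] proved it NP-hard there, gave a 2-approximation, and asked whether it is strongly NP-hard. Klobučar and Manger [4] then proved NP-hardness on trees. Their algorithms for trees also come with the guarantee 2. We know of no stronger published results for either class.

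Both hardness proofs use very special graphs. Take $p$ disjoint edges $x_iy_i$, called *legs*, and one more vertex, called the *center*. Joining the center to all $x_i$ gives the *spider* $S_p$ used in [4]. Joining it to all $x_i$ and all $y_i$ gives the *windmill* $W_p$ used in [3]. In both cases a vertex of large degree couples many separate choices. One may ask whether such a vertex is necessary, and whether there are other sources of hardness. We obtain the following results.

- The regret problem is NP-hard on paths (Theorem 1). Since a path is both a tree and an interval graph, this implies the interval-uncertainty hardness theorems of both [3] and [4]. On unit interval graphs the problem is strongly NP-hard.
- On trees with $n$ vertices, a $(1+\varepsilon)$-approximate solution can be found with $O(n^3/\varepsilon^2)$ arithmetic operations, and an exact solution in pseudo-polynomial time. Both kinds of algorithm exist for every class of bounded clique-width (Theorem 2).
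- Among hereditary classes of bounded clique-width, paths, spiders and windmills are the only sources of hardness. The same is true for hereditary classes that have bounded clique number, are closed under edge deletion or edge contraction, or are defined by one forbidden induced subgraph (Theorem 3).

Several of our tools come from earlier work. Dynamic programming over partial regrets was used for shortest paths in series-parallel and related graphs [5,7], and was combined with a 2-approximation to give an FPTAS in [6]. Classifying partial solutions by their outside neighborhoods follows [8]. Proposition 5(b) adapts a lemma of Yolov [9] (see also [10]). Proposition 7 is a form of the Ramsey-type theorem of Choi, Furuya, Kim and Park [11]. We include proofs of both.

Section 2 fixes the notation, and Section 3 proves hardness. Section 4 describes a dynamic programming algorithm. Section 5 derives the approximation scheme from it, and Section 6 proves the dichotomy. Section 7 concludes.

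## 2. Min–Max Regret Variant

Let $G=(V,E)$ be a simple graph with $n$ vertices. For $Z\subseteq V$, let $N(Z)$ be the set of vertices with a neighbor in $Z$, and let $N[Z]=Z\cup N(Z)$. The symbol $\triangle$ denotes symmetric difference, and "maximal independent set" refers to inclusion.

Each vertex $v$ has integer bounds $0\le l(v)\le u(v)$, and we put $\delta=u-l$. A scenario $s$ assigns to each $v$ an integer $s(v)\in[l(v),u(v)]$. Functions on vertices are extended to sets by summation. Let $F^*(U,s)$ be the largest value of $s(Y)$ over independent sets $Y\subseteq U$.

**Definition 1.** *The maximal regret of an independent set $X$ is $R(X)=\max_s\,(F^*(V,s)-s(X))$. The regret problem asks for an independent set minimizing $R$. The minimum is denoted by $opt$.*

Let $s_X$ be the scenario equal to $l$ on $X$ and to $u$ elsewhere. It is known [4, Proposition 3] that $s_X$ attains the above maximum. Thus

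$$R(X)=F^*(V,s_X)-l(X)=\max_{Y\text{ independent}}\big(u(Y\setminus X)-l(X\setminus Y)\big).\tag{1}$$

**Proposition 1.**

*(a) Some optimal solution is a maximal independent set.*

*(b) The problem can be solved separately on each connected component.*

*(c) If $\bar X$ is a heaviest independent set for the average weights $(l+u)/2$, then $R(\bar X)\le 2\,opt$.*

**Proof.** The last expression in (1) does not increase when $X$ grows, and it is additive over components. This gives (a) and (b). Part (c) is [3, Theorem 8], whose proof applies to any graph. □

## 3. Hardness on Paths

We first record what the earlier reductions establish.

**Proposition 2** ([4, proof of Theorem 1] and [3, proof of Theorem 7])**.** *The regret problem is NP-hard on spiders, and it is NP-hard on windmills.*

Like those reductions, ours starts from a partition problem. In place of a center, it uses weights that make a few independent sets, each running along the whole graph, the only relevant competitors. A *power of a path* is a graph on vertices $v_0,v_1,\dots$ in which, for some $k\ge2$, $v_i$ and $v_j$ are adjacent exactly when $0<|i-j|<k$. It is a unit interval graph, and for $k=2$ it is a path.

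**Theorem 1.** *The regret problem is NP-hard on paths. It is strongly NP-hard on powers of paths, and hence on unit interval graphs.*

**Proof.** We reduce from the following problem.

*Instance:* positive integers $a_1,\dots,a_m$ with sum $A$, and a divisor $k$ of $A$ with $2\le k\le m$.

*Question:* can the integers be divided into $k$ groups, each with sum $b=A/k$?

For $k=2$ this is the NP-complete partition problem. With $k$ in the input it contains 3-partition, so it is strongly NP-complete [12].

*The graph.* Put $h=3k-1$. Take vertices $v_0,\dots,v_{mh}$, and join $v_i$ and $v_j$ when $0<|i-j|<k$. There are three kinds of vertices:

- the *anchors* $v_0,v_h,\dots,v_{mh}$;
- the *guards*, which are the neighbors of anchors;
- the members of the *blocks* $C_i=\{v_{(i-1)h+k},\dots,v_{(i-1)h+2k-1}\}$, for $i=1,\dots,m$.

A *window* is a set of $k$ consecutive vertices. Every window is a clique, every edge lies in a window, and every block is a window.

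*The weights.* Put

$$\theta=m(k-1)A+A-b,\qquad M=2\theta+1.$$

A window has *price* $M$ if it is a block or contains an anchor. All other windows have price $A$. Note that $M>A$. Let $L$ be the total price of all windows, and let $u(v)$ be the total price of the windows containing $v$. Set

$$l(v)=\begin{cases}u(v)&\text{if $v$ is an anchor},\\ 0&\text{if $v$ is a guard},\\ u(v)-a_i&\text{if }v\in C_i.\end{cases}$$

The construction takes polynomial time, and all weights are bounded by a polynomial in $m$ and $A$. It therefore suffices to show that the answer is "yes" if and only if $opt\le\theta$.

*Step 1: the competitors.* For an independent set $Y$, let $\mu(Y)$ be the total price of the windows disjoint from $Y$. Since $Y$ has at most one vertex in each window,

$$u(Y)=L-\mu(Y).$$

For $c=0,\dots,k-1$, define the *track* $T_c=\{v_j: j\equiv c \pmod k\}$. It is independent and meets every window, so $u(T_c)=L$.

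Conversely, suppose that an independent set $Y$ meets every window. Comparing two consecutive windows shows that $v_j\in Y$ if and only if $v_{j+k}\in Y$. Since $Y$ has exactly one vertex in the first window, it is a track. Thus every independent set other than a track satisfies $u(Y)\le L-A$.

*Step 2: solutions of small regret.* Call a set *regular* if it consists of all anchors and one vertex from each block. Regular sets are independent. We claim that every independent set $X$ with $R(X)\le\theta$ is regular.

There are at least two disjoint tracks, so some track $T_c$ has $\delta(X\cap T_c)\le\delta(X)/2$. By (1),

$$R(X)\ge s_X(T_c)-l(X)=L-\delta(X\cap T_c)-u(X)+\delta(X)\ge\mu(X)+\tfrac12\delta(X).$$

A guard $v$ shares a window with an anchor, so $\delta(v)\ge M>2\theta$. Hence $X$ contains no guard. Also $\mu(X)<M$, so $X$ meets every window of price $M$. In particular, it meets every block. A window containing an anchor consists of that anchor and guards, so $X$ also contains all anchors. The claim follows.

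*Step 3: the regret of a regular set.* Let $X$ be regular. Exactly $2k-1$ windows lie strictly between two consecutive anchors. The chosen block vertex belongs to $k$ of them, including the block itself. The other $k-1$ have price $A$. Therefore $\mu(X)=m(k-1)A$. Since $\delta(X)=A$, we get

$$l(X)=L-m(k-1)A-A.$$

Let $A_c$ be the sum of those $a_i$ for which the vertex chosen from $C_i$ lies on $T_c$. Then $s_X(T_c)=L-A_c\ge L-A$. By Step 1, $F^*(V,s_X)$ is attained on a track. Thus

$$R(X)=m(k-1)A+A-\min_c A_c=\theta+b-\min_cA_c .$$

The numbers $A_c$ sum to $kb$, so $R(X)\le\theta$ holds exactly when all of them equal $b$.

Each block has exactly one vertex on each track. Hence regular sets correspond bijectively to assignments of $a_1,\dots,a_m$ to $k$ groups. Together with Step 2, this proves the required equivalence. □

On a path, the construction is very simple. Between consecutive anchors lie four vertices with the intervals

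$$[0,\,M+A],\quad[M+A-a_i,\,M+A],\quad[M+A-a_i,\,M+A],\quad[0,\,M+A].$$

The inner anchors have the fixed weight $2M$, and the two end anchors have the fixed weight $M$.

## 4. Basic Algorithm

A *decomposition* of $G$ is a rooted tree whose leaves are the vertices of $G$ and whose inner nodes have two children each. Let $V_t$ be the set of leaves in the subtree of a node $t$. The *type* of a set $Z\subseteq V_t$ is $N(Z)\setminus V_t$. Let $\mathcal T_t$ be the set of types of independent subsets of $V_t$. It always contains $\emptyset$. We speak of a *$K$-decomposition* if $|\mathcal T_t|\le K$ for all $t$. We need two cases.

- **Trees.** Root the tree, and build the subtree of each vertex $v$ by starting from $\{v\}$ and adding the subtrees of its children one at a time. In each set so obtained, only $v$ can have outside neighbors. This gives a 2-decomposition in linear time.
- **Bounded clique-width.** For fixed $k$ and a graph of clique-width at most $k$, a clique-width expression with $k'=2^{3k+2}-1$ labels can be found in polynomial time [13]. Its union operations form a decomposition. Vertices with the same label in a subexpression have the same outside neighbors, so we may take $K=2^{k'}$. This case includes all classes of bounded treewidth [14].

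For $\sigma\in\mathcal T_t$, put

$$U_t(\sigma)=\{v\in V_t: N(v)\setminus V_t\subseteq\sigma\}.$$

This set contains every set of type $\sigma$, and its own type is $\sigma$. The *profile* of an independent set $X\subseteq V_t$ at $t$ is the function

$$r_X(\sigma)=F^*(U_t(\sigma),s_X)-l(X),\qquad\sigma\in\mathcal T_t .$$

We split it into the *level* $r_X(\emptyset)$ and the *shape*

$$d_X(\sigma)=r_X(\sigma)-r_X(\emptyset)=F^*(U_t(\sigma),s_X)-F^*(U_t(\emptyset),s_X).\tag{2}$$

At the root, the only type is $\emptyset$ and the level equals $R(X)$.

Let $t$ have children $t'$ and $t''$. Call $\alpha\in\mathcal T_{t'}$ and $\beta\in\mathcal T_{t''}$ *compatible* if no edge joins $U_{t'}(\alpha)$ to $U_{t''}(\beta)$. Put $\alpha*\beta=(\alpha\cup\beta)\setminus V_t$.

**Proposition 3.** *Let $X'\subseteq V_{t'}$ and $X''\subseteq V_{t''}$ be independent. Their union $X$ is independent if and only if their types are compatible. In that case the type of $X$ is the $*$-product of their types, and*

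$$r_X(\sigma)=\max\{r_{X'}(\alpha)+r_{X''}(\beta):\ \alpha,\beta\text{ compatible},\ \alpha*\beta\subseteq\sigma\}.\tag{3}$$

**Proof.** Whether an edge joins a subset of $V_{t'}$ to a subset of $V_{t''}$ is unaffected when either subset is replaced by another of the same type. This gives the first claim. The claim about the type follows from the definition.

For a pair $\alpha,\beta$ as in (3), independent subsets of $U_{t'}(\alpha)$ and $U_{t''}(\beta)$ unite to an independent subset of $U_t(\sigma)$. Every independent subset of $U_t(\sigma)$ arises in this way, with $\alpha,\beta$ being the types of its two parts. Since $s_X$ agrees with $s_{X'}$ on $V_{t'}$ and with $s_{X''}$ on $V_{t''}$, formula (3) follows. □

For fixed $K$, the types and the tables for compatibility, $*$ and inclusion can be computed bottom-up in polynomial time. We regard them as part of the decomposition. For trees a type is represented by one bit, and the tables take linear time.

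The algorithm has two kinds of parameters: a step $\eta>0$, and a set $\Lambda_t(\sigma)$ of allowed integers for each $t$ and each $\sigma\ne\emptyset$. It processes the nodes bottom-up as follows.

1. Form the *candidates*. At a leaf $v$ they are $\emptyset$ and $\{v\}$. At an inner node they are the independent unions of two sets, one kept at each child.
2. Discard each candidate $X$ with $d_X(\sigma)\notin\Lambda_t(\sigma)$ for some $\sigma\neq\emptyset$.
3. Group the remaining candidates by their type and by the vector $(\lfloor d_X(\sigma)/\eta\rfloor)_{\sigma\ne\emptyset}$. From each group, keep one set of smallest level.

The output is the set kept at the root. Sets are stored through pointers to their two parts. For fixed $K$, formula (3) gives the profile of a candidate in a constant number of operations.

**Proposition 4.** *Let $X^*$ be an optimal solution, and let $d_t^*$ be the shape of $X_t^*=X^*\cap V_t$ at $t$.*

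*(a) If $\eta=1$ and each $\Lambda_t(\sigma)$ contains $d_t^*(\sigma)$, then the output is optimal.*

*(b) If each $\Lambda_t(\sigma)$ contains all integers within distance $4n\eta$ of $d^*_t(\sigma)$, then the output has maximal regret at most $opt+2n\eta$.*

**Proof.** (a) We show by induction that some set kept at $t$ has the type and shape of $X_t^*$, and no larger level. A candidate with these properties exists. At a leaf it is $X_t^*$ itself. At an inner node it is the union of the sets supplied by the children, by Proposition 3. This candidate survives Step 2. Shapes are integral and $\eta=1$, so the set kept from its group has the required properties too. At the root, this gives the claim.

(b) Let $n_t<2n$ be the number of nodes in the subtree of $t$. We show by induction that some set $X$ kept at $t$ has the type of $X_t^*$, and that its error $e=r_X-r_{X^*_t}$ satisfies

$$\max e\le n_t\eta,\qquad \max e-\min e\le 2n_t\eta.\tag{4}$$

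At a leaf, $X^*_t$ is a candidate with zero error. At an inner node, take the union of the sets supplied by the children, whose errors are $e'$ and $e''$. It is a candidate of the right type. By (3), its error lies between $\min e'+\min e''$ and $\max e'+\max e''$. In both cases we have a candidate satisfying (4) with $n_t-1$ in place of $n_t$.

The shape of this candidate differs from $d_t^*$ at $\sigma$ by $|e(\sigma)-e(\emptyset)|\le4n\eta$, so it survives Step 2. The set kept from its group has no larger level, and each entry of its shape differs by less than $\eta$. Passing to that set increases $\max e$ by at most $\eta$, and $\max e-\min e$ by at most $2\eta$. This proves (4). At the root, the first inequality gives the claim. □

## 5. Approximation Scheme

The weights may be much larger than $opt$, so a step $\eta$ proportional to the weights would be too coarse. We use the average-weight solution to confine the shapes of an optimal solution to short intervals.

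**Theorem 2.** *Fix $K\ge2$. Given a $K$-decomposition, the regret problem can be solved exactly with $O(n(opt+1)^{2K-2})$ arithmetic operations. For $0<\varepsilon\le1$, a solution with maximal regret at most $(1+\varepsilon)\,opt$ can be found with $O(n(n/\varepsilon)^{2K-2})$ operations.*

*Thus the problem has a pseudo-polynomial algorithm and an FPTAS on every class of bounded clique-width. On trees, the two bounds are $O(n(opt+1)^2)$ and $O(n^3/\varepsilon^2)$.*

**Proof.** The recurrence (3) also holds for the values $F^*(U_t(\sigma),s)$ under any fixed weights $s$. Hence $O(n)$ operations suffice to find the set $\bar X$ of Proposition 1(c), the shapes $\bar d_t$ of all sets $\bar X\cap V_t$, and $\rho=R(\bar X)$. We have $opt\le\rho\le2\,opt$. If $\rho=0$, return $\bar X$.

Otherwise, let $X^*$ be optimal. Apply (1) to $X^*$ with $Y=\bar X$, and to $\bar X$ with $Y=X^*$. Adding the two inequalities gives

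$$\delta(X^*\triangle\bar X)\le R(X^*)+R(\bar X)\le2\rho .$$

For every $U\subseteq V$,

$$-\delta(X^*\setminus\bar X)\le F^*(U,s_{X^*})-F^*(U,s_{\bar X})\le\delta(\bar X\setminus X^*).$$

By (2), it follows that $|d_t^*(\sigma)-\bar d_t(\sigma)|\le2\rho$.

Let $\Lambda_t(\sigma)$ consist of the integers within distance $3\rho$ of $\bar d_t(\sigma)$. Then at most $K(6\rho/\eta+2)^{K-1}$ sets are kept at each node, and the work per node is quadratic in this number.

With $\eta=1$, Proposition 4(a) gives the exact algorithm. With $\eta=\varepsilon\rho/(4n)$, we have $4n\eta\le\rho$, so Proposition 4(b) applies. The error is at most $\varepsilon\rho/2\le\varepsilon\,opt$, and $6\rho/\eta=24n/\varepsilon$. Finally, $opt\le u(V)$, and all numbers involved have polynomial length. □

In particular, unless P = NP, the hardness on paths and trees cannot be strengthened to strong NP-hardness.

## 6. Dichotomy

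A class of graphs is *hereditary* if it is closed under taking induced subgraphs. Let $P_p$ be the path on $p$ vertices.

**Definition 2.** *For $p\ge3$, a graph is $p$-tame if it contains none of $P_p$, $S_p$, $W_p$ as an induced subgraph.*

A connected tame graph can still have exponentially many maximal independent sets. We will show that the entries of their shapes nevertheless take only polynomially many values, however large the weights are.

An *induced matching* is a set of disjoint edges with no further edges among their ends. We use two facts.

- **(F1)** For fixed $q$, a graph with no induced matching of more than $q$ edges has polynomially many maximal independent sets [15]. They can be listed in polynomial time [16].
- **(F2)** Let $Q$ and $J$ be disjoint independent sets, with $Q$ inclusion-minimal subject to $J\subseteq N(Q)$. By minimality, each vertex of $Q$ has a neighbor in $J$ that is adjacent to no other vertex of $Q$. These pairs form an induced matching with $|Q|$ edges.

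**Proposition 5.** *Let $G$ be $p$-tame, and let $D,U\subseteq V$.*

*(a) An induced matching whose edges all meet $N[D]$ has at most $2p|D|$ edges.*

*(b) For bounded $p$ and $|D|$, one can list in polynomial time a family of sets that contains $Z\cap N[D]$ for every maximal independent set $Z$ of $G[U]$.*

**Proof.** (a) It suffices to consider $D=\{v\}$. If $v$ is an end of a matching edge, then no other matching edge meets $N[v]$. Otherwise $v$ is adjacent to one end or to both ends of each matching edge. Any $p$ edges of the first kind give $S_p$, and any $p$ of the second kind give $W_p$.

(b) Put $B=U\cap N[D]$, and extend $Z\cap B$ to a maximal independent set $J$ of $G[B]$. By maximality of $Z$, we have $J\setminus Z\subseteq N(Z)$. Choose a minimal $Q\subseteq Z$ with $J\setminus Z\subseteq N(Q)$. By (F2) and (a), $|Q|\le2p|D|$. Since $Z$ is independent,

$$Z\cap N[D]=Z\cap B=J\setminus N(Q).$$

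By (a) and (F1), all possible sets $J$ can be listed in polynomial time. The same holds for all sets $Q$ of size at most $2p|D|$. □

The next proposition is the key step. It starts with the component exchange familiar from the method of augmenting graphs.

**Proposition 6.** *Fix $p$. Given a $p$-tame instance, a set $U\subseteq V$ and a vertex $v\notin U$, one can list in polynomial time a set of integers that contains*

$$F^*(U,s_X)-F^*(U\setminus N(v),s_X)\tag{5}$$

*for every maximal independent set $X$ of $G$.*

**Proof.** Fix $X$. Compare sets first by their weight under $s_X$, and then by cardinality. Choose a best independent set $Y\subseteq U$ and a best independent set $Y'\subseteq U\setminus N(v)$, with $|Y\triangle Y'|$ as small as possible. Weights are non-negative, so $Y$ and $Y'$ are maximal independent sets of $G[U]$ and $G[U\setminus N(v)]$, respectively.

Let $H$ be the subgraph induced by $(Y\triangle Y')\cup\{v\}$. It is bipartite, with sides $Y\setminus Y'$ and $(Y'\setminus Y)\cup\{v\}$.

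We claim that $H$ is connected. Suppose that $C$ is the vertex set of a component not containing $v$. Then $C\cap N(v)=\emptyset$. Hence $Y\triangle C$ and $Y'\triangle C$ are independent subsets of $U$ and $U\setminus N(v)$, respectively. Their total weight and total cardinality are those of $Y$ and $Y'$, so both are again best. The pair $Y\triangle C,\,Y'$ has a smaller symmetric difference, a contradiction.

Let $L_0=\{v\},L_1,\dots,L_h$ be the distance layers of $H$. Shortest paths are induced, so $h<p$. Each layer is independent, because $H$ is bipartite. Put $D_0=\{v\}$. For $1\le i<h$, choose a minimal $D_i\subseteq L_i$ with $L_{i+1}\subseteq N(D_i)$.

By (F2), there is an induced matching with $|D_i|$ edges, each meeting $L_i\subseteq N(D_{i-1})$. Proposition 5(a) gives $|D_i|\le2p|D_{i-1}|$. Thus the union $D$ of the sets $D_i$ satisfies

$$|D|\le(2p)^p,\qquad Y\triangle Y'\subseteq N[D].$$

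Consequently, (5) equals $s_X(Y\cap N[D])-s_X(Y'\cap N[D])$. This number is determined by the intersections of $X$, $Y$ and $Y'$ with $N[D]$. We enumerate all sets $D$ of size at most $(2p)^p$. For each of them, we evaluate all triples from the families that Proposition 5(b) provides for $V$, $U$ and $U\setminus N(v)$. □

For classes of unbounded clique-width, we use a different argument. Let $S_p^+$ and $W_p^+$ arise from $S_p$ and $W_p$ by replacing the center with a clique $z_1,\dots,z_p$, where $z_i$ inherits only the edges to the $i$-th leg.

**Proposition 7** (cf. [11])**.** *For every $p$ there is a $q$ such that a connected $p$-tame graph without an induced $S_p^+$ or $W_p^+$ has no induced matching of more than $q$ edges.*

**Proof.** Fix a vertex $v$. A *$j$-brush* is a family of disjoint vertex sets, with no edges between them, such that each set is connected, has at least two vertices, and is at distance exactly $j$ from $v$. All distances are less than $p$, so an induced matching splits into at most $p$ brushes. It suffices to bound the size of a $j$-brush by a number $q_j$ depending only on $p$ and $j$. We may take $q_0=1$.

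Let $Z_1,Z_2,\dots$ be a $j$-brush with $j\ge1$. For each $i$, choose a vertex $z_i$ at distance $j-1$ from $v$ with a neighbor in $Z_i$. From each member of the brush that contains a neighbor of $z_i$, take an edge incident with such a neighbor. These edges form an induced matching, so there are at most $2p$ such members by Proposition 5(a).

Draw an arc from $i$ to $i'\neq i$ when $z_i$ has a neighbor in $Z_{i'}$. All outdegrees are at most $2p$, so the underlying graph is $(4p+1)$-colorable. Retain only the indices in a largest color class. Now each $z_i$ has neighbors only in its own member of the brush. In particular, the $z_i$ are distinct.

Suppose that $2p$ of the $z_i$ are pairwise adjacent. Taking in each corresponding $Z_i$ an edge incident with a neighbor of $z_i$, we find an induced $S_p^+$ or $W_p^+$, which is excluded. If $q_{j-1}+1$ of the $z_i$ are pairwise non-adjacent, then their sets $Z_i\cup\{z_i\}$ form a $(j-1)$-brush that is too large. Ramsey's theorem therefore bounds the number of retained indices, which yields $q_j$. □

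**Theorem 3.** *Let $\mathcal C$ be a hereditary class satisfying at least one of these conditions:*

1. *$\mathcal C$ has bounded clique-width;*
2. *$\mathcal C$ has bounded clique number;*
3. *$\mathcal C$ is closed under edge deletion, or it is closed under edge contraction;*
4. *$\mathcal C$ is the class of all graphs with no induced copy of one fixed graph $H$.*

*If $\mathcal C$ contains all paths, all spiders, or all windmills, then the regret problem is NP-hard on $\mathcal C$. Otherwise it is solvable on $\mathcal C$ in polynomial time.*

**Proof.** Hardness follows from Theorem 1 and Proposition 2. Suppose that $\mathcal C$ omits a member of each family. In each family, every member is an induced subgraph of the next. Hence all graphs in $\mathcal C$ are $p$-tame for every sufficiently large $p$. Fix such a $p$.

*Condition 1.* Compute a $K$-decomposition with $K$ constant. By Proposition 1(a), there is an optimal solution $X^*$ that is a maximal independent set.

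Consider a node $t$ and a type $\sigma\in\mathcal T_t$. For each type $\tau$ of a single vertex of $V_t$ with $\tau\not\subseteq\sigma$, choose one vertex of $\tau\setminus\sigma$. This gives vertices $z_1,\dots,z_j\notin V_t$, with $j\le K$, such that

$$U_t(\sigma)=V_t\setminus N(\{z_1,\dots,z_j\}).$$

Remove their neighborhoods from $V_t$ one at a time. This writes $F^*(V_t,s_{X^*})-F^*(U_t(\sigma),s_{X^*})$ as a sum of at most $K$ differences of the form (5). By Proposition 6, we can list in polynomial time a set $\Gamma_t(\sigma)$ containing this sum, without knowing $X^*$. By (2), the set

$$\Lambda_t(\sigma)=\{g-g':g\in\Gamma_t(\emptyset),\ g'\in\Gamma_t(\sigma)\}$$

contains $d_t^*(\sigma)$. Run the basic algorithm with these sets and $\eta=1$. Each $\Lambda_t(\sigma)$ has polynomial size and $K$ is constant, so polynomially many sets are kept at each node. The output is optimal by Proposition 4(a).

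For the remaining conditions, we show that the connected graphs in $\mathcal C$ have induced matchings of bounded size. This suffices. Indeed, by (F1) we can list the maximal independent sets of each component. The same list lets us evaluate each of them by (1), since $F^*(V,s_X)$ is attained on a maximal set. Proposition 1(a,b) then gives an optimal solution.

*Condition 2.* Take $p$ larger than the bound on the clique number. Then $S_p^+,W_p^+\notin\mathcal C$, and Proposition 7 applies.

*Condition 3.* Deleting edges from a clique on $p$ vertices gives $P_p$. So closure under edge deletion implies Condition 2. Contracting the central clique of $S_p^+$ or $W_p^+$ gives $S_p$ or $W_p$. So closure under contraction excludes $S_p^+$ and $W_p^+$, and Proposition 7 applies.

*Condition 4.* Here $H$ is an induced subgraph both of a path and of a windmill. If its copy in the windmill avoids the center, then $H$ occurs in every sufficiently large induced matching, and we are done. Otherwise $H$ has a vertex adjacent to all its other vertices. Being an induced subgraph of a path, $H$ is then an induced subgraph of $P_3$. Thus every connected graph in $\mathcal C$ is complete. □

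For forests, the criterion has a particularly simple form.

**Corollary 1.** *On a hereditary class of forests, the regret problem is polynomially solvable if the trees in the class have matchings of bounded size. Otherwise it is NP-hard.*

**Proof.** A bound on matchings excludes long paths and large spiders, and windmills are not forests. So the first claim follows from Theorem 3.

Every matching in a tree contains an induced matching of at least half its size: contract the matching edges and 2-color the resulting tree. If matchings are unbounded, Proposition 7 therefore shows that there is no $p$ for which the whole class is $p$-tame. The class then contains all paths or all spiders. □

Finally, unless P = NP, the list of conditions in Theorem 3 cannot simply be dropped.

**Proposition 8.** *The regret problem is strongly NP-hard on 7-tame chordal graphs.*

**Proof.** We reduce from vertex cover [12]. Let $G_0$ have vertices $1,\dots,m$. For each $i$, take an edge $x_iy_i$. For each edge $e=ij$ of $G_0$, take a vertex $c_e$ adjacent to $x_i$ and $x_j$. Make all the $c_e$ a clique.

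The result is a split graph with pendant vertices attached, so it is chordal. An induced path contains at most two clique vertices, and hence at most six vertices in all. In an induced spider or windmill, at most one leg meets the clique. The other legs are edges $x_iy_i$, and the center has neighbors in at most two of them. Thus the graph is 7-tame.

Give $x_i$, $y_i$ and $c_e$ the intervals $[0,2m+1]$, $[m,m]$ and $[0,m+1]$, respectively. A maximal independent set $X$ contains exactly one of $x_i,y_i$ for each $i$. Put $I=\{i:y_i\in X\}$. Every subset of $\{1,\dots,m\}$ arises in this way.

Under $s_X$, the heaviest independent set avoiding the clique exceeds $l(X)$ by

$$(2m+1)|I|+m(m-|I|)-m|I|=m^2+|I|.$$

Using a vertex $c_e$ gains at most $m+1$, and it loses $m+1$ for each end of $e$ in $I$. If $e$ has no end in $I$, then $c_e\notin X$ and the net gain is exactly $m+1$. Hence $R(X)=m^2+|I|$ if $I$ is a vertex cover, and $R(X)=m^2+|I|+m+1$ otherwise. So $opt-m^2$ is the size of a minimum vertex cover of $G_0$. □

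## 7. Conclusions

The NP-hardness of the regret problem on trees does not depend on branching, since it holds on paths. It is also only weak: trees, like all classes of bounded clique-width, admit a pseudo-polynomial algorithm and an FPTAS. On unit interval graphs, in contrast, the problem is strongly NP-hard.

Assuming P ≠ NP, there are exactly three minimal hereditary classes of bounded clique-width on which the problem is NP-hard. They are generated by the windmills of [3], the spiders of [4], and the paths.

Two questions remain. The first is which further hereditary classes obey the dichotomy, given the obstacle in Proposition 8. The second is whether the large exponent implicit in Proposition 6 can be reduced enough to give a practical algorithm.

## References

1. Aissi, H.; Bazgan, C.; Vanderpooten, D. Min-max and min-max regret versions of combinatorial optimization problems: A survey. *Eur. J. Oper. Res.* **2009**, *197*, 427–438.
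2. Talla Nobibon, F.; Leus, R. Robust maximum weighted independent-set problems on interval graphs. *Optim. Lett.* **2014**, *8*, 227–235.
3. Kasperski, A.; Zieliński, P. Complexity of the robust weighted independent set problems on interval graphs. *Optim. Lett.* **2015**, *9*, 427–436. Theorem numbers follow arXiv:1405.5376.
4. Klobučar, A.; Manger, R. Solving robust weighted independent set problems on trees and under interval uncertainty. *Symmetry* **2021**, *13*, 2259.
5. Kasperski, A.; Zieliński, P. The robust shortest path problem in series-parallel multidigraphs with interval data. *Oper. Res. Lett.* **2006**, *34*, 69–76.
6. Kasperski, A.; Zieliński, P. On the existence of an FPTAS for minmax regret combinatorial optimization problems with interval data. *Oper. Res. Lett.* **2007**, *35*, 525–532.
7. Escoffier, B.; Monnot, J.; Spanjaard, O. Some tractable instances of interval data minmax regret problems. *Oper. Res. Lett.* **2008**, *36*, 424–429.
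8. Bui-Xuan, B.-M.; Telle, J.A.; Vatshelle, M. Boolean-width of graphs. *Theor. Comput. Sci.* **2011**, *412*, 5187–5204.
9. Yolov, N. Minor-matching hypertree width. In *Proceedings of SODA 2018*; pp. 219–233.
10. Lima, P.T.; Milanič, M.; Muršič, P.; Okrasa, K.; Rzążewski, P.; Štorgel, K. Tree decompositions meet induced matchings: Beyond Max Weight Independent Set. arXiv:2402.15834, 2024.
11. Choi, I.; Furuya, M.; Kim, R.; Park, B. A Ramsey-type theorem for the matching number regarding connected graphs. arXiv:1808.04540, 2018.
12. Garey, M.R.; Johnson, D.S. *Computers and Intractability*; W.H. Freeman: San Francisco, CA, USA, 1979.
13. Oum, S.; Seymour, P. Approximating clique-width and branch-width. *J. Comb. Theory Ser. B* **2006**, *96*, 514–528.
14. Courcelle, B.; Olariu, S. Upper bounds to the clique width of graphs. *Discrete Appl. Math.* **2000**, *101*, 77–114.
15. Farber, M.; Hujter, M.; Tuza, Z. An upper bound on the number of cliques in a graph. *Networks* **1993**, *23*, 207–210.
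16. Tsukiyama, S.; Ide, M.; Ariyoshi, H.; Shirakawa, I. A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.* **1977**, *6*, 505–517.
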